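\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Large Covariance Estimation through Hedging:\\ Minimax Rates for Heavy-Tailed Factor Models\\ of Unrestricted Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generic POET theorem of Fan, Liu and Wang converts pilot estimators of a covariance matrix and its leading eigenpairs into estimators for an approximate factor model. It requires a fixed number of factors, with distinct eigenvalues proportional to the dimension $p$. We recover the idiosyncratic covariance from one pilot, with no condition on the number of factors or on their eigenvalues. It is enough that each loading vector is a combination of the loading vectors with weights of $\ell_1$ norm at most $A$ and squared $\ell_2$ norm at most $1/D$. For any data with four moments, an iteration of convex programs attains the POET rates with $\sqrt{\log p/n}+p^{-1/2}$ replaced by $A^2\sqrt{\log p/n}+(m_p/D)^{1/q}$, where $m_p$ measures $\ell_q$ sparsity. We prove a matching minimax lower bound, and a converse that holds at every loading matrix. For pervasive factors, all five bounds of the original theorem are recovered in sharper form. The term $\sqrt p\log p/n$ in the relative Frobenius bound is removed by shrinkage, whereas no estimator that is consistent in max norm can bring it below order $\sqrt p/n$.
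\end{abstract}

\section{Introduction}

This paper asks which property of the factor loadings makes it possible to separate common from idiosyncratic covariance when the data are heavy-tailed. We observe independent and identically distributed vectors
\begin{equation}\label{model}
y_t=Bf_t+u_t\in\mathbb R^p,\qquad t=1,\dots,n,
\end{equation}
where $B=(b_1,\dots,b_p)'$ has rank $m$, the latent factors satisfy $\cov(f_t)=I$, and $u_t$ is uncorrelated with $f_t$. Thus $\Sigma=\cov(y_t)=BB'+\Sigma_u$. The idiosyncratic covariance is sparse: for some $q\in[0,1]$ and $m_p\ge1$,
\begin{equation}\label{sparse}
\max_i\sum_j|\sigma_{u,ij}|^q\le m_p\qquad(0^0=0).
\end{equation}

The POET estimator of Fan, Liao and Mincheva \cite{FLM} removes the leading principal components and thresholds what remains. Fan, Liu and Wang \cite{FLW} made it a generic procedure that accepts robust pilots. Fan, Wang and Zhong \cite{FWZ} and Ke et al.\ \cite{Ke} then showed that one pilot suffices for pervasive factors, which covers all distributions with four moments. Ding and Zheng \cite{DZ} and Xu et al.\ \cite{XMWF} constructed pilots for elliptical data with fewer moments. They keep the pervasiveness assumption and the term $\sqrt p\log p/n$. Wang and Fan \cite{WF} allow weaker, but still diverging, eigenvalues for sub-Gaussian data.

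A second line of work treats low-rank plus sparse decomposition as a deterministic problem. Let $\eps$ be the entrywise noise level and $\lambda$ the smallest nonzero eigenvalue of $BB'$. The entrywise guarantees of Netrapalli et al.\ \cite{NNSAJ} and of \cite{FWZ} require incoherence and, for worst-case noise, $\lambda\gtrsim p\eps$. The bounds in \cite{HKZ,ANW,CF} need no lower bound on $\lambda$. They are stated in aggregate norms and involve the spectral norm of the noise, which may be as large as $p\eps$.

\subsection{Background on the generic POET theorem}

Theorem 2.1 of \cite{FLW} assumes that $m$ is fixed, the $m$ leading eigenvalues of $\Sigma$ are distinct and proportional to $p$, the loadings are bounded, and $\Sigma_u$ is well conditioned. It takes three pilots: one for $\Sigma$, one for the leading eigenvalues and one for the leading eigenvectors. The first must have entrywise error $O_P(\sqrt{\log p/n})$, and the other two must have corresponding accuracy. Put $w_n=\sqrt{\log p/n}+p^{-1/2}$. If $m_pw_n^{1-q}=o(1)$, the conclusions are
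\begin{equation}\label{old}
\begin{gathered}
\|\hat\Sigma_u-\Sigma_u\|+\|\hat\Sigma_u^{-1}-\Sigma_u^{-1}\|+\|\hat\Sigma^{-1}-\Sigma^{-1}\|=O_P(m_pw_n^{1-q}),\\
\|\hat\Sigma-\Sigma\|_{\max}=O_P(w_n),\qquad
\|\hat\Sigma-\Sigma\|_\Sigma=O_P\Big(\frac{\sqrt p\log p}{n}+m_pw_n^{1-q}\Big),
\end{gathered}
\end{equation}
where $\|M\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F$. The authors attribute the term $p^{-1/2}$ to the factors being unknown, and they leave lower bounds for later work.

\subsection{Contributions of this paper}

The main result, Theorem \ref{main}, replaces the conditions on the spikes, the loadings and the three pilots by one condition. In the language of portfolios, the factor exposure of each variable must be offset by a portfolio with gross exposure at most $A$, spread over effectively $D$ variables. The POET rates for $\Sigma_u$ and $\Sigma_u^{-1}$ then hold with $w_n$ replaced by
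\begin{equation}\label{wstar}
w_*=A^2\sqrt{\frac{\log p}{n}}+\Big(\frac{m_p}{D}\Big)^{1/q}.
\end{equation}
The setting of \cite{FLW} has $A=O(1)$ and $D\asymp p$. But $A$ can also stay bounded when the number of factors is of order $p$, when each factor affects few variables, and when the eigenvalues are arbitrarily small.

This result is sharp in two senses. The rate $w_*$ is minimax for data with four moments, logarithm included (Theorem \ref{minimax}). Moreover, a single quantity governs the attainable error at every individual loading matrix, up to a change in the sparsity level (Theorem \ref{every}). For sub-Gaussian data $A^2$ improves to $A$ (Theorem \ref{subg}). Heavy tails therefore have a cost that is invisible with a fixed number of pervasive factors.

Finally, under the assumptions of \cite{FLW} we sharpen all the bounds in \eqref{old} (Theorem \ref{full}). We also explain the term $\sqrt p\log p/n$. It can be removed, but up to the logarithm it is the unavoidable price of asking one estimator to be accurate in both the max norm and the relative Frobenius norm (Theorem \ref{trade}).

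Several ingredients come from earlier work. Expressing a row of $B$ through other rows underlies the identification condition of Anderson and Rubin \cite{AR}. Diversified weights appear in \cite{CR,FL}, and weights of small $\ell_2$ norm that reproduce one unit's loadings are used for synthetic controls by Ferman \cite{Fer}. Controlling entrywise noise by the $\ell_1$ norm of the weights follows \cite{FZY,RT}. Alternating with a thresholding step is the scheme of \cite{NNSAJ}; for exact sparsity and strong incoherent factors, the absence of $p^{-1/2}$ can already be read from that paper. To our knowledge, the program \eqref{prog}, its analysis without rank or eigenvalues, and the lower bounds of Section \ref{sec:lower} are new.

\subsection{Notations}

For a vector, $\|x\|$, $\|x\|_1$ and $\|x\|_\infty$ are the usual norms, and $|x|_{(j)}$ is the $j$th largest absolute entry (zero if $j>p$). The standard basis vectors are $e_i$, and $\one$ is the vector of ones. For a matrix, $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|M\|_\infty$ and $\|M\|_{2,\infty}$. Symmetric matrices satisfy $\|M\|\le\|M\|_\infty$. We write $L=BB'$, and $P$ is the orthogonal projection onto the column space of $B$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $q$ and on the constant $K\ge1$ of the statement at hand.

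\subsection{Paper organization}

Section \ref{sec:interface} gives the procedure and its deterministic guarantees. Sections \ref{sec:subg} and \ref{sec:heavy} verify the interface condition for sub-Gaussian and heavy-tailed data. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:disc} a discussion. Proofs are in the appendices.

\section{A high-level interface without eigenvalues}\label{sec:interface}

Everything in this section is deterministic. The pilot is a symmetric matrix $Z$.

\subsection{Hedgeable loadings}

For $A,D\ge1$, let $\cH(A,D)=\{h\in\mathbb R^p:\|h\|_1\le A,\ \|h\|^2\le1/D\}$.

\begin{defn}
The matrix $B$ is \emph{$(A,D)$-hedgeable} if for each $i$ there is $h_i\in\cH(A,D)$ with $B'h_i=b_i$.
\end{defn}

The equation says that $e_i-h_i$ is orthogonal to the columns of $B$. The property thus depends only on the column space, and not on the strength of any factor. For $B\neq0$ and $1\le k<p$, define also
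\[
\kappa_k(B)=\sup\Big\{\frac{\|v\|_\infty}{|v|_{(k+1)}}:\ v\ne0\text{ in the column space of }B\Big\}\in[1,\infty].
\]

\begin{prop}\label{examples}
\begin{enumerate}
\item[(i)] If $B\ne0$ and $\max_iP_{ii}\le\mu m/p\le1$, then $B$ is $(\sqrt{\mu m},\,p/(\mu m))$-hedgeable.
\item[(ii)] Suppose $\|B\|_{\max}\le1$ and each row of $B$ has at most $r$ nonzero entries. Suppose each factor has $N\ge r/b_0^2$ variables that load on it alone, with absolute loadings at least $b_0$. Then $B$ is $(r/b_0,\,b_0^2N/r)$-hedgeable.
\item[(iii)] If $\kappa=\kappa_k(B)\le\sqrt k$, then $B$ is $(\kappa,\,k/\kappa^2)$-hedgeable.
\end{enumerate}
\end{prop}

Under the assumptions of \cite{FLW} we have $P_{ii}\le\|b_i\|^2/\lambda\le C/p$, so (i) gives $A=O(1)$ and $D\asymp p$. Part (ii) is a pure-variable structure of the kind studied in \cite{BBNW}. With $r$, $b_0$ and $N$ fixed it allows $m\asymp p$ while $A$ stays bounded. An argument through incoherence, as in (i), would then give only $A^2\gtrsim p$.

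\subsection{A generic hedging procedure}

The procedure has tuning parameters $\eps>0$ and $D$. Given a symmetric matrix $M$, solve for each $i$ the convex program
\begin{equation}\label{prog}
\begin{gathered}
\min_{h,x,z\in\mathbb R^p}\ D^{-1/2}\|x\|+\eps\|h\|_1^2+\eps^{-1}\|z\|_\infty^2\\
\text{subject to}\quad M(e_i-h)=x+z,\qquad\|h\|^2\le1/D.
\end{gathered}
\end{equation}
Here $x$ absorbs the idiosyncratic part and $z$ the error of the pilot. Let $(\hat h_i,\hat x_i,\hat z_i)$ be any minimizer, and define the symmetric matrix $\cR(M)$ by
\[
\cR(M)_{ij}=(e_i-\hat h_i)'M(e_j-\hat h_j).
\]

Take $D\ge2500$ and $s=\lfloor D/2500\rfloor$. For a symmetric $X$, let $\mathcal T_s(X)$ be obtained by setting to zero every entry of absolute value at most $\max_i|Xe_i|_{(s+1)}$. The result is symmetric and has at most $s$ nonzero entries in each row. Starting from $S_0=0$, compute
\begin{equation}\label{iter}
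X_\ell=S_\ell+\cR(Z-S_\ell),\qquad S_{\ell+1}=\mathcal T_s(X_\ell),\qquad \ell=0,1,\dots,T.
\end{equation}
The estimator $\hat\Sigma_u$ is the entrywise soft thresholding of $X_T$ at a level $\tau$. Each round solves $p$ second-order cone programs. The iteration does not use $m$, $A$, $m_p$ or $q$.

\subsection{The interface theorem}

The interface condition is the following:
\begin{equation}\label{cond}
\text{for each $i$ there is }h_i\in\cH(A,D)\text{ with }\|(Z-\Sigma_u)(e_i-h_i)\|_\infty\le2A\eps.
\end{equation}
It holds whenever $B$ is $(A,D)$-hedgeable and $\|Z-\Sigma\|_{\max}\le\eps$, because then $L(e_i-h_i)=0$ and $\|e_i-h_i\|_1\le2A$. When $q=0$, expressions such as $(m_p/s)^{1/q}$ are read as zero, and all upper bounds assume $m_p\le s$.

\begin{thm}\label{main}
Assume \eqref{sparse} and \eqref{cond}, with $D\ge2500$, and let $T\ge\log_2(\|\Sigma_u\|/\eps)$. Then
\begin{equation}\label{w}
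\|X_T-\Sigma_u\|_{\max}\le w:=51A^2\eps+(m_p/s)^{1/q}.
\end{equation}
For any $\tau\ge w$, with $\rho=m_p(2\tau)^{1-q}$,
\[
\|\hat\Sigma_u-\Sigma_u\|_{\max}\le2\tau,\qquad
\|\hat\Sigma_u-\Sigma_u\|\le\rho,\qquad
\frac{\|\hat\Sigma_u-\Sigma_u\|_F}{\sqrt p}\le\sqrt{m_p}\,(2\tau)^{1-q/2}.
\]
If also $\Sigma_u\succeq K^{-1}I$ and $\rho\le1/(2K)$, then $\|\hat\Sigma_u^{-1}-\Sigma_u^{-1}\|\le2K^2\rho$.
\end{thm}

For a pilot with entrywise error $\eps$ we have $\|\Sigma_u\|\le\tr Z+p\eps$, so a valid $T$ can be computed from the data.

Condition \eqref{cond} does not require the common component to have low rank. Suppose that $y_{it}=g_i(f_t)+u_{it}$, with the two parts uncorrelated and $\var g_i(f_t)\le K$. Suppose also that each $i$ has at least $D$ indices $j$ with $\var(g_i(f_t)-g_j(f_t))\le\eps^2$, and let $h_i$ average over them. If $\|Z-\Sigma\|_{\max}\le\eps$, the Cauchy--Schwarz inequality gives \eqref{cond} with $A=1$ and with $(1+\sqrt K/2)\eps$ in place of $\eps$.

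The first round of \eqref{iter} has a guarantee even if nothing is assumed about the loadings or about sparsity.

\begin{cor}\label{arbitrary}
Let $B$ be any matrix of rank $m\ge1$, let $\|Z-\Sigma\|_{\max}\le\eps$, and let $m/p\le\theta<1$. Use $D=\theta p/m$ in \eqref{prog}. For all $i,j$ in a set of at least $(1-\theta)p$ indices,
\[
|\cR(Z)_{ij}-\sigma_{u,ij}|\le25m\eps/\theta+14\|\Sigma_u\|\sqrt{m/(\theta p)}.
\]
\end{cor}

\subsection{The full covariance matrix}

Some strength of the factors is needed to estimate $\Sigma^{-1}$ from a pilot. The matrices $I$ and $I+\eps\one\one'$ share a pilot, and their inverses differ by $p\eps/(1+p\eps)$ in spectral norm.

In this subsection $m\ge1$ is known, as in \cite{FLW}. Let $\hat L$ be formed from the $m$ leading eigenpairs of $Z-\hat\Sigma_u$, and put
\[
\hat\Sigma=\hat L+\hat\Sigma_u,\qquad
\check\Sigma=\alpha\hat L+\hat\Sigma_u,\qquad\alpha=\min\{1,(p\tau^2)^{-1}\}.
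\]

\begin{thm}\label{full}
In the setting of Theorem \ref{main}, suppose that $\|Z-\Sigma\|_{\max}\le\eps$, $K^{-1}I\preceq\Sigma_u\preceq KI$, $w\le\tau\le1$, $\rho\le1/(2K)$ and $\lambda\ge4(p\eps+\rho)$.
\begin{enumerate}
\item[(i)] We have $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le C\{\rho+(p\eps+\rho)/\lambda\}$.
\item[(ii)] If in addition $\max_i\|b_i\|^2\le K$ and $\lambda\ge p/K$, then
\begin{gather*}
\|\hat\Sigma-\Sigma\|_{\max}\le C\tau,\qquad
\|\hat\Sigma^{-1}-\Sigma^{-1}\|+\|\check\Sigma^{-1}-\Sigma^{-1}\|\le Cm_p\tau^{1-q},\\
\|\hat\Sigma-\Sigma\|_\Sigma\le C\big(\sqrt{m_p}\,\tau^{1-q/2}+\sqrt p\,\tau^2\big),\qquad
\|\check\Sigma-\Sigma\|_\Sigma\le C\sqrt{m_p}\,\tau^{1-q/2}.
\end{gather*}
\end{enumerate}
\end{thm}

Under the assumptions of \cite{FLW} we may take $\tau\asymp\sqrt{\log p/n}+(m_p/p)^{1/q}$. Their condition $m_pw_n^{1-q}=o(1)$ implies $m_p\le p^{(1-q)/2}$ eventually, so $(m_p/p)^{1/q}\le1/p$. Hence $\hat\Sigma_u$ and $\hat\Sigma$ satisfy all of \eqref{old}, with two gains. The term $p^{-1/2}$ becomes at most $1/p$, and zero if $q=0$; this matters when $p\log p\ll n$. In the relative Frobenius bound, $m_pw_n^{1-q}$ becomes $\sqrt{m_p}\,\tau^{1-q/2}$. The shrunk estimator $\check\Sigma$ also removes $\sqrt p\log p/n$, but it gives up the max norm bound. Theorem \ref{trade} shows that this choice is forced.

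\section{Sub-Gaussian factor models}\label{sec:subg}

Condition \eqref{cond} tests the pilot only on the vectors $e_i-h_i$. For light-tailed data, the sample covariance matrix is more accurate on these vectors than its entrywise error suggests.

\begin{thm}\label{subg}
Suppose that $\E y_t=0$ and $\|v'y_t\|_{\psi_2}\le K(v'\Sigma v)^{1/2}$ for all $v$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Let $\max_j\Sigma_{jj}\le K$, $\|\Sigma_u\|\le K$ and $\log p\le n$. Assume \eqref{sparse}, and let $B$ be $(A,D)$-hedgeable with $D\ge2500$. With probability at least $1-1/p$, the pilot $Z=n^{-1}\sum_ty_ty_t'$ satisfies \eqref{cond} with $\eps=CA^{-1}\sqrt{\log p/n}$. Theorem \ref{main} then holds with
\[
w\le C\big\{A\sqrt{\log p/n}+(m_p/D)^{1/q}\big\}.
\]
\end{thm}

\section{Heavy-tailed factor models}\label{sec:heavy}

Any entrywise pilot can be used in Theorem \ref{main}. For elliptical data this includes the marginal Kendall's tau estimator of \cite{FLW}, and their multivariate Kendall's tau is not needed. We use the median of means \cite{LM}, which does not rely on ellipticity.

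Let $\mathcal P(A,D,m_p,q)$ be the class of models \eqref{model}, with any number of factors, in which $B$ is $(A,D)$-hedgeable, \eqref{sparse} holds, and
\[
K^{-1}I\preceq\Sigma_u\preceq KI,\qquad\max_j\E y_{jt}^4\le K.
\]
As in \cite{FLW}, the moment bound is imposed on the observed variables. Put $x_t=(y_{2t}-y_{2t-1})/\sqrt2$ for $t\le n/2$. Split these vectors into $\lceil32\log p\rceil$ groups of equal size, discarding any remainder. Let $Z_{ij}$ be the median of the group averages of $x_{it}x_{jt}$.

\begin{thm}\label{heavy}
Let $D\ge2500$ and $n\ge C\log p$. Take $\eps=C\sqrt{\log p/n}$ and $\tau=w$. For every model in $\mathcal P(A,D,m_p,q)$, with probability at least $1-1/p$,
\[
\|\hat\Sigma_u-\Sigma_u\|_{\max}\le Cw_*,\qquad
\|\hat\Sigma_u-\Sigma_u\|\le Cm_pw_*^{1-q},
\]
where $w_*$ is defined in \eqref{wstar}. If $m_pw_*^{1-q}\le c$, then also $\|\hat\Sigma_u^{-1}-\Sigma_u^{-1}\|\le Cm_pw_*^{1-q}$. On the same event $\|Z-\Sigma\|_{\max}\le\eps$, so Theorem \ref{full} applies under its further conditions.
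\end{thm}

\section{Lower bounds}\label{sec:lower}

\subsection{A converse at every loading matrix}

The first bound concerns generic procedures, that is, those that see only a pilot.

\begin{thm}\label{every}
Let $B\ne0$ be arbitrary, let $1\le k<p$, and let $\kappa\le\kappa_k(B)$ be positive and finite. For all sufficiently small $\eps>0$ there are a matrix $\tilde B$ of the same size as $B$, and a matrix $\tilde\Sigma_u\succeq I$ with at most $k$ nonzero entries in each row, such that
\[
\|(\tilde B\tilde B'+\tilde\Sigma_u)-(BB'+I)\|_{\max}\le\eps,\qquad
\|\tilde\Sigma_u-I\|_{\max}\ge\kappa^2\eps/2.
\]
Moreover $\tilde B\to B$ as $\eps\to0$.
\end{thm}

Thus, near $B$, every generic procedure has worst-case entrywise error at least $\kappa_k^2\eps/4$ at row sparsity $k$. By Proposition \ref{examples}(iii) and \eqref{w}, the error $51\kappa_k^2\eps$ is attained at row sparsity $\lfloor k/(2500\kappa_k^2)\rfloor$. Up to a constant factor in the sparsity level, boundedness of $\kappa_k(B)$ is therefore necessary and sufficient for estimating $\Sigma_u$ as accurately as the pilot estimates $\Sigma$.

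\subsection{The minimax rate under four moments}

The next bound applies to all estimators that use the raw data.

\begin{thm}\label{minimax}
Fix $q\in[0,1)$, $\nu\in(0,1)$ and $K\ge27$. Suppose that $4\le m_p\le D$, $A^2D\le p^{1-\nu}$ and $m_pw_*^{1-q}\le1$. There are $c>0$ and $p_0$, depending only on $q$ and $\nu$, such that for $p\ge p_0$,
\begin{align*}
\inf_{\hat S}\sup_{\mathcal P(A,D,m_p,q)}\mathbb P\big(\|\hat S-\Sigma_u\|_{\max}\ge cw_*\big)&\ge3/8,\\
\inf_{\hat S}\sup_{\mathcal P(A,D,m_p,q)}\mathbb P\big(\|\hat S-\Sigma_u\|\ge cm_pw_*^{1-q}\big)&\ge3/8.
\end{align*}
The second bound also holds with $\Sigma_u^{-1}$ in place of $\Sigma_u$.
\end{thm}

These bounds match Theorem \ref{heavy}. Since $\|h\|_1^2\le p\|h\|^2$, only the range $A^2D\le p$ is of interest, and the hypothesis excludes just its upper end. The lower bound of order $(m_p/D)^{1/q}$ holds for all $D\le p$, and its proof uses a pervasive factor when $D\asymp p$. The price of unknown factors in the setting of \cite{FLW} is therefore of order $(m_p/p)^{1/q}$.

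\subsection{Max norm against relative Frobenius norm}

\begin{thm}\label{trade}
Let $p\ge64$ and $n\ge1$. For every estimator $\hat\Sigma$ there is $b\in[7/8,9/8]^p$ such that, for Gaussian data with mean zero and covariance $\Sigma=I+bb'$,
\[
\mathbb P\Big(\|\hat\Sigma-\Sigma\|_{\max}\le\frac14\ \text{ and }\ \|\hat\Sigma-\Sigma\|_\Sigma\le\frac{\sqrt p}{30000\,n}\Big)\le\frac14.
\]
\end{thm}

When $p\gtrsim n^2$, no estimator is uniformly consistent in both norms, even with one pervasive Gaussian factor and known $\Sigma_u$. By Theorem \ref{full}, consistency in either norm alone is possible in this model whenever $\log p=o(n)$.

\section{Discussions}\label{sec:disc}

Pervasiveness plays two roles in \cite{FLW}: it separates $\Sigma_u$ from $BB'$, and it makes the factor space estimable. The first role can be taken over by a condition on the column space of $B$ alone. The first round of our procedure also serves the conditional graphical model of \cite{FLW}. Under \eqref{cond}, and without sparsity of $\Sigma_u$, Lemma \ref{key} gives $\|\cR(Z)-\Sigma_u\|_{\max}\le25A^2\eps+14\|\Sigma_u\|D^{-1/2}$. An entrywise bound of this kind is the input that their CLIME step needs to estimate $\Sigma_u^{-1}$.

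Some questions remain open. We do not know the optimal dependence on a growing $A$ for sub-Gaussian or elliptical data. A factor $\log p$ separates Theorem \ref{trade} from the corresponding term for $\hat\Sigma$ in Theorem \ref{full}. The numerical constants, including $2500$, were chosen to keep the proofs short, and we have not studied the procedure numerically.

\appendix

\section{Proofs in Section 2}

\begin{proof}[Proof of Proposition \ref{examples}]
(i) Take $h_i=Pe_i$. Then $B'h_i=b_i$, $\|h_i\|^2=P_{ii}$ and $\|h_i\|_1\le\sqrt{pP_{ii}}$.

(ii) Let $I_j$ be a set of $N$ variables that load on factor $j$ alone, as in the statement. These sets are disjoint. The vector $h_i=\sum_jB_{ij}\sum_{l\in I_j}e_l/(NB_{lj})$ satisfies $B'h_i=b_i$. It has at most $rN$ nonzero entries, each of size at most $1/(Nb_0)$.

(iii) Let $\mathcal C=\{h:\|h\|_1\le\kappa,\ \|h\|_\infty\le\kappa/k\}$, a compact convex subset of $\cH(\kappa,k/\kappa^2)$. For any vector $a$, with $v=Ba$,
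\[
\max_{h\in\mathcal C}a'B'h=\frac\kappa k\sum_{j\le k}|v|_{(j)}\ge\kappa|v|_{(k+1)}\ge\|v\|_\infty\ge a'b_i.
\]
By the separation theorem, $b_i\in B'\mathcal C$.
\end{proof}

The following lemma is the central step. For a symmetric matrix $\Delta$, put
\[
r(\Delta)=D^{-1/2}\|\Delta\|_{2,\infty}+D^{-1}\|\Delta\|.
\]

\begin{lem}\label{key}
Let $A,D\ge1$, let $S$ be symmetric, and put $\Delta=\Sigma_u-S$. If the requirement in \eqref{cond} holds for the two indices $i$ and $j$, which may coincide, then
\[
|\cR(Z-S)_{ij}-\Delta_{ij}|\le25A^2\eps+7r(\Delta).
\]
\end{lem}

\begin{proof}
Write $W=Z-\Sigma_u$, $M=Z-S=W+\Delta$ and $r=r(\Delta)$. For $l\in\{i,j\}$ put $v_l=e_l-h_l$ and $\hat v_l=e_l-\hat h_l$. The triple $(h_l,\Delta v_l,Wv_l)$ is feasible in \eqref{prog}, and $D^{-1/2}\|\Delta v_l\|\le r$. The optimal value is therefore at most
\[
\Phi:=r+5A^2\eps.
\]
Let $R=(\Phi/\eps)^{1/2}$, so that $R\ge2A\ge2$. Each term of the objective at the optimum is at most $\Phi$, whence
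\[
\|\hat x_l\|\le D^{1/2}\Phi,\qquad\|\hat h_l\|_1\le R,\qquad\|\hat z_l\|_\infty\le\eps R.
\]
Since $\hat v_i=v_i+(h_i-\hat h_i)$ and $M\hat v_j=\hat x_j+\hat z_j$,
\[
\hat v_i'M\hat v_j=v_i'\Delta\hat v_j+(Wv_i)'\hat v_j+(h_i-\hat h_i)'\hat x_j+(h_i-\hat h_i)'\hat z_j.
\]
The four terms satisfy
\begin{align*}
|v_i'\Delta\hat v_j-\Delta_{ij}|&\le2D^{-1/2}\|\Delta\|_{2,\infty}+D^{-1}\|\Delta\|\le2r,\\
|(Wv_i)'\hat v_j|&\le2A\eps(1+R)\le\tfrac32\eps R^2=\tfrac32\Phi,\\
|(h_i-\hat h_i)'\hat x_j|&\le2D^{-1/2}\cdot D^{1/2}\Phi=2\Phi,\\
|(h_i-\hat h_i)'\hat z_j|&\le(A+R)\eps R\le\tfrac32\Phi.
\end{align*}
The total is $2r+5\Phi=7r+25A^2\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\beta=(m_p/s)^{1/q}$ and $d_\ell=\|X_\ell-\Sigma_u\|_{\max}$. By Lemma \ref{key},
\begin{equation}\label{rec}
d_\ell\le25A^2\eps+7r(\Sigma_u-S_\ell).
\end{equation}
As $D\ge2500$, this gives $d_0\le25A^2\eps+\|\Sigma_u\|$.

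In any row of $\Sigma_u$, consider the entries other than the $s$ largest in absolute value. If $q>0$, then by \eqref{sparse} each has size at most $\beta$, and their absolute values sum to at most $m_p\beta^{1-q}=s\beta$. If $q=0$ they vanish, and the same bounds hold with $\beta=0$. In particular, the level used in $\mathcal T_s(X_\ell)$ is at most $d_\ell+\beta$. So $\Delta=\Sigma_u-S_{\ell+1}$ satisfies $\|\Delta\|_{\max}\le2d_\ell+\beta$.

In each row, at most $2s$ positions belong to the support of $S_{\ell+1}$ or to the $s$ largest entries of $\Sigma_u$. At the other positions $\Delta$ agrees with $\Sigma_u$. Hence
\[
\|\Delta\|\le\|\Delta\|_\infty\le s(4d_\ell+3\beta),\qquad
\|\Delta\|_{2,\infty}\le\big(\|\Delta\|_\infty\|\Delta\|_{\max}\big)^{1/2}\le\sqrt s\,(3d_\ell+2\beta).
\]
Since $s/D\le1/2500$,
\[
7r(\Delta)\le\frac{7(3d_\ell+2\beta)}{50}+\frac{7(4d_\ell+3\beta)}{2500}\le\frac{d_\ell+\beta}2.
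\]
By \eqref{rec} and induction, $d_\ell\le50A^2\eps+\beta+2^{-\ell}\|\Sigma_u\|$. This proves \eqref{w}.

The rest is the usual thresholding argument \cite{BL,RLZ}. As $\tau\ge d_T$, soft thresholding returns a value between $0$ and $\sigma_{u,ij}$, so $|\hat\sigma_{u,ij}-\sigma_{u,ij}|\le\min(|\sigma_{u,ij}|,2\tau)$. For $a=1,2$, the $a$th power of this bound is at most $|\sigma_{u,ij}|^q(2\tau)^{a-q}$. Summing over a row gives the spectral and Frobenius bounds. Under the last two assumptions $\hat\Sigma_u\succeq(2K)^{-1}I$, and the identity $\hat\Sigma_u^{-1}-\Sigma_u^{-1}=\hat\Sigma_u^{-1}(\Sigma_u-\hat\Sigma_u)\Sigma_u^{-1}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{arbitrary}]
Since $\tr P=m$, at most $\theta p$ indices have $P_{ii}>1/D$. For the others, $h_i=Pe_i$ meets the requirement in \eqref{cond} with $A=\sqrt{m/\theta}$. Apply Lemma \ref{key} with $S=0$, noting that $r(\Sigma_u)\le2D^{-1/2}\|\Sigma_u\|$.
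\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
We may assume that $B$ has $m$ columns. Put $M=Z-\hat\Sigma_u$, $E=M-L$ and $\delta=\|E\|$. Then $\|E\|_{\max}\le3\tau$ and $\delta\le\min(p\eps+\rho,3p\tau)$, so $\delta\le\lambda/4$. Write $\hat L=\hat V\hat\Lambda\hat V'$ and $\hat P=\hat V\hat V'$. Weyl's inequality gives $\hat\Lambda\succeq(3\lambda/4)I$ and $\|\hat L-L\|\le2\delta$.

\emph{Inverses.} For $0<a\le1$ let $\Sigma_{(a)}=aL+\Sigma_u$ and $\hat\Sigma_{(a)}=a\hat L+\hat\Sigma_u$. Both inverses have norm at most $2K$. Multiply the identity $a\Sigma_{(a)}^{-1}L=I-\Sigma_{(a)}^{-1}\Sigma_u$ on the right by the pseudoinverse of $L$, and do the same for the estimated matrices. This gives
\[
\|\Sigma_{(a)}^{-1}P\|+\|\hat\Sigma_{(a)}^{-1}\hat P\|\le C/(a\lambda).
\]
Also $\hat L-L=\hat P(\hat L-L)+(I-\hat P)(\hat L-L)P$. Consequently
\begin{equation}\label{inv}
\|\hat\Sigma_{(a)}^{-1}-\Sigma_{(a)}^{-1}\|
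=\big\|\hat\Sigma_{(a)}^{-1}\{a(\hat L-L)+\hat\Sigma_u-\Sigma_u\}\Sigma_{(a)}^{-1}\big\|\le C(\rho+\delta/\lambda).
\end{equation}
The case $a=1$ proves (i).

Assume from now on the conditions of (ii). They imply $m\le K^2$, by taking the trace of $L$, and $\delta/\lambda\le C\tau\le C\rho$. If $\alpha<1$, then
\[
\|\Sigma_{(\alpha)}^{-1}-\Sigma^{-1}\|\le\|\Sigma_{(\alpha)}^{-1}P\|\,\|L\Sigma^{-1}\|\le C/(\alpha p)=C\tau^2.
\]
Together with \eqref{inv}, this proves both inverse bounds in (ii).

\emph{Max norm.} From $\hat V=M\hat V\hat\Lambda^{-1}$ and $\|M\|_{\max}\le K+3$ we get $\|\hat V\|_{2,\infty}\le Cp^{-1/2}$. Hence $\|\hat P\|_\infty\le C$. Next, $\hat V'L\hat V=\hat\Lambda-\hat V'E\hat V\succeq(\lambda/2)I$, so $\|(B'\hat V)^{-1}\|\le Cp^{-1/2}$. Each column of $G=\hat V(B'\hat V)^{-1}B'$ therefore has $\ell_2$ norm at most $Cp^{-1/2}$, and so $\ell_1$ norm at most $C$. We have $LG=L$ and $(I-\hat P)MG=0$, and thus
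\[
\hat L-L=\hat PE-(I-\hat P)L=\hat PE+(I-\hat P)EG.
\]
This gives $\|\hat L-L\|_{\max}\le C\tau$, and the bound for $\hat\Sigma$ follows.

\emph{Relative Frobenius norm.} With $Q=I-P$,
\[
\hat L-L=P(\hat L-L)+Q(\hat L-L)P+Q\hat LQ.
\]
Here $\|Q\hat LQ\|\le\|Q\hat L\|^2\|\hat\Lambda^{-1}\|\le C\delta^2/\lambda$, because $Q\hat L=Q(\hat L-L)$. Moreover $\|\Sigma^{-1/2}P\|\le\lambda^{-1/2}$ and $\|\Sigma^{-1/2}\|\le\sqrt K$. As $\hat L-L$ has rank at most $2m$,
\[
\|\hat L-L\|_\Sigma\le Cp^{-1/2}\big(\delta\lambda^{-1/2}+\delta^2/\lambda\big)\le C(\tau+\sqrt p\,\tau^2).
\]
Now $\alpha\sqrt p\,\tau^2\le\tau$, $(1-\alpha)p^{-1/2}\le\tau$ and $\|L\|_\Sigma\le\sqrt{m/p}$. Therefore
\[
\|\alpha\hat L-L\|_\Sigma\le\alpha\|\hat L-L\|_\Sigma+(1-\alpha)\|L\|_\Sigma\le C\tau.
\]
It remains to add $\|\hat\Sigma_u-\Sigma_u\|_\Sigma\le K\sqrt{m_p}(2\tau)^{1-q/2}$ and to note that $\tau\le\sqrt{m_p}\,\tau^{1-q/2}$.
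\end{proof}

\section{Proofs in Sections 3 and 4}

\begin{proof}[Proof of Theorem \ref{subg}]
Fix nonrandom hedges $h_i$ and put $v_i=e_i-h_i$. Then $(Z-\Sigma_u)v_i=(Z-\Sigma)v_i$. Its $j$th entry is the centered average of the variables $y_{jt}\,v_i'y_t$. Since $v_i'\Sigma v_i=v_i'\Sigma_uv_i\le4K$, these variables have sub-exponential norm at most $C$. Bernstein's inequality and a union bound over $(i,j)$ give $\max_i\|(Z-\Sigma)v_i\|_\infty\le C\sqrt{\log p/n}$ with probability at least $1-1/p$. This is \eqref{cond} for the stated $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
The variables $x_{it}x_{jt}$ have mean $\Sigma_{ij}$ and variance at most $4K$. Let $n_0\ge cn/\log p$ be the group size. By Chebyshev's inequality, a group average misses $\Sigma_{ij}$ by more than $4\sqrt{K/n_0}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-\lceil32\log p\rceil/8)\le p^{-4}$. A union bound gives $\|Z-\Sigma\|_{\max}\le\eps$ with probability at least $1-1/p$. On this event \eqref{cond} holds. Apply Theorem \ref{main}, using $s\ge D/5000$.
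\end{proof}

\section{Proofs in Section 5}

The first two proofs use one identity. For vectors $x,z$ and $\gamma>0$, put $v=x+z$ and $\tilde v=(1+\gamma)^{-1/2}x+(1+\gamma)^{1/2}z$. The cross terms of $vv'$ and $\tilde v\tilde v'$ agree, so
\begin{equation}\label{identity}
\tilde v\tilde v'+\frac{\gamma}{1+\gamma}xx'=vv'+\gamma zz'.
\end{equation}

\begin{proof}[Proof of Theorem \ref{every}]
By compactness there is a unit vector $a$ such that $v=Ba\ne0$ and $\|v\|_\infty\ge\kappa|v|_{(k+1)}$. Let $x$ keep the $k$ largest entries of $v$ in absolute value, and let $z=v-x$. Set $\gamma=\kappa^2\eps/\|v\|_\infty^2$, which is at most $1$ for small $\eps$. Define
\[
\tilde B=B(I-aa')+\tilde va',\qquad\tilde\Sigma_u=I+\frac\gamma{1+\gamma}xx'.
\]
Then $\tilde B\tilde B'=BB'-vv'+\tilde v\tilde v'$. By \eqref{identity}, the two covariance matrices differ by $\gamma zz'$, whose entries have size at most $\gamma\|v\|_\infty^2/\kappa^2=\eps$. Also $\|\tilde\Sigma_u-I\|_{\max}=\kappa^2\eps/(1+\gamma)$. Finally $\tilde v\to v$ as $\eps\to0$.
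\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
Any centered law with covariance $BB'+\Sigma_u$ can be written as in \eqref{model}. Indeed, take $f=B'\Sigma^{-1}y+(I-B'\Sigma^{-1}B)^{1/2}g$, with an independent standard normal vector $g$, and $u=y-Bf$. It therefore suffices to specify the law of $y$ and the decomposition of its covariance. Write $w_1=A^2\sqrt{\log p/n}$ and $w_2=(m_p/D)^{1/q}$. The hypotheses imply $w_*=w_1+w_2\le1$.

\emph{Case 1: $w_1\ge w_2$.} We hide a change of covariance in rare jumps, as in lower bounds for heavy-tailed mean estimation \cite{DLLO}. Set
\[
k_1=\lfloor m_pw_1^{-q}/2\rfloor,\qquad k_2=\lceil A^2D\rceil,\qquad
\eta=\frac{\nu\log p}{4n},\qquad\gamma=A^2\sqrt\eta=\frac{\sqrt\nu}2w_1.
\]
Then $m_pw_1^{-q}/4\le k_1\le D/2$ and $\eta\le1/4$. For large $p$ there are $N\ge p^\nu/4$ disjoint blocks of $k_1+k_2$ coordinates. The blocks will be independent. Any remaining coordinates are independent standard normal variables with zero loadings.

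Within a block, let $x$ be the indicator of the first $k_1$ coordinates, and let $z$ be $A^{-1}$ times the indicator of the other $k_2$. Consider two laws for the block.
\begin{itemize}
\item The law $F_0$ is $N(0,I+vv')$, with loading vector $v$ and idiosyncratic covariance $I$.
\item The law $F_1$ adds an independent vector $\zeta z$ to a draw from $F_0$. Here $\zeta=\pm\sqrt{\gamma/\eta}$ with probability $\eta/2$ each, and $\zeta=0$ otherwise. By \eqref{identity}, we may give $F_1$ the loading vector $\tilde v$ and the idiosyncratic covariance $I+\gamma(1+\gamma)^{-1}xx'$.
\end{itemize}

Any assignment of these laws to the blocks belongs to $\mathcal P(A,D,m_p,q)$. First, $v$ and $\tilde v$ are positive, each is constant on the last $k_2$ coordinates, and each has all entries at most $A$ times that constant. Equal weights on those coordinates give hedges with $\|h\|_1\le A$ and $\|h\|^2\le A^2/k_2\le1/D$. Second, the left side of \eqref{sparse} is at most $2+k_1w_1^q\le m_p$. Third, $k_1\gamma\le m_pw_1^{1-q}/2\le1/2$, so the spectrum of $\Sigma_u$ lies in $[1,2]$. Last, the Gaussian variances are at most $2$ and $\E(\zeta/A)^4=1$, so the fourth moments are at most $12+12+1\le K$.

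Let $\mathbb P_0$ be the law of the sample when every block follows $F_1$. Let $\mathbb P_j$ be its law when block $j$ alone follows $F_0$. Since $F_1\ge(1-\eta)F_0$ as measures,
\[
d\mathbb P_j/d\mathbb P_0\le(1-\eta)^{-n}\le e^{2n\eta}=p^{\nu/2}.
\]
Under $\mathbb P_0$ these $N$ likelihood ratios are independent with mean one. Their average has variance at most $p^{\nu/2}/N$, which is at most $1/4$ for large $p$. The total variation distance between $\mathbb P_0$ and $N^{-1}\sum_j\mathbb P_j$ is thus at most $1/4$. Every test of $\mathbb P_0$ against $\{\mathbb P_j\}$ then errs with probability at least $3/8$ under one of these laws.

The values of $\Sigma_u$ under $\mathbb P_0$ and $\mathbb P_j$ differ by at least $\gamma/2\ge cw_*$ in max norm, and by at least $k_1\gamma/2\ge cm_pw_*^{1-q}$ in spectral norm. Their inverses differ by at least $k_1\gamma/4$. For each loss, consider the test that accepts $\mathbb P_0$ when the estimator is within less than half the separation of its target under $\mathbb P_0$. The three bounds follow.

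\emph{Case 2: $w_2>w_1$.} Here $q>0$. Let $x$ be the indicator of $k=\lceil D\rceil$ coordinates, and set $\gamma=(m_p/(2k))^{1/q}\in[4^{-1/q}w_2,w_2]$. The law $N(0,I+(1+\gamma)xx')$ has the two decompositions
\[
(B,\Sigma_u)=(\sqrt{1+\gamma}\,x,\ I)\qquad\text{and}\qquad(B,\Sigma_u)=(x,\ I+\gamma xx').
\]
Both loading vectors are $(1,D)$-hedgeable. The left side of \eqref{sparse} is at most $2+k\gamma^q\le m_p$. We have $k\gamma=m_p\gamma^{1-q}/2\le1/2$, and the fourth moments are at most $27$. So both models are in the class. The three separations are $\gamma$, $k\gamma$ and at least $k\gamma/2$. The data have the same law in the two models, so the three bounds hold with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trade}]
Let $\theta=1/(8\sqrt n)$ and $b=\one+\theta\xi$, with $\xi$ uniform on $\{-1,1\}^p$. Denote the law of $b$ by $\pi$. Put $\Sigma_b=I+bb'$ and $\eta=\sqrt p/(30000n)$. For a fixed matrix $W$, let $\mathcal G(W)$ be the set of $b$ in the support of $\pi$ with $\|W-\Sigma_b\|_{\max}\le1/4$ and $\|W-\Sigma_b\|_{\Sigma_b}\le\eta$. We claim that
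\begin{equation}\label{small}
\pi(\mathcal G(W))\le18e^{-p/8}.
\end{equation}

Let $V$ be a subspace of dimension at most two. If $b$ is within distance $\theta\sqrt p/2$ of $V$, the projection of $\xi$ onto $V+\mathbb R\one$ has squared norm at least $3p/4$. One of its at most three coordinates in an orthonormal basis then has size at least $\sqrt p/2$. By Hoeffding's inequality, this has probability at most $6e^{-p/8}$.

Suppose that \eqref{small} fails, and draw three independent points from $\pi$ conditioned on $\mathcal G(W)$. Each lies within $\theta\sqrt p/2$ of the span of the other two with probability less than $1/3$. So there are $b^{(1)},b^{(2)},b^{(3)}\in\mathcal G(W)$ for which none of these three events occurs. They are linearly independent. The dual basis $g_1,g_2,g_3$ of their span, defined by $g_j'b^{(l)}=1\{j=l\}$, satisfies $\|g_j\|\le2/(\theta\sqrt p)$.

For any $j$ and $l$, both $g_j$ and $g_l$ are orthogonal to one of the three points, say $b$. Both are then fixed by $\Sigma_b^{-1/2}$, and
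\[
|g_j'(W-I)g_l|=|g_j'\Sigma_b^{-1/2}(W-\Sigma_b)\Sigma_b^{-1/2}g_l|\le\sqrt p\,\eta\cdot\frac4{\theta^2p}=\frac{256}{30000}.
\]
Now $b^{(1)}=\sum_j(b^{(1)\prime}b^{(j)})g_j$, with coefficients in $[0,2p]$. Hence
\[
b^{(1)\prime}(W-I)b^{(1)}\le9\cdot4p^2\cdot\frac{256}{30000}<\frac{p^2}3.
\]
On the other hand, every entry of $W-I$ is at least $(7/8)^2-1/4>1/2$. The same quadratic form is therefore at least $(7/8)^2p^2/2>p^2/3$. This contradiction proves \eqref{small}.

To finish, write $y_t=bf_t+u_t$ with independent standard normal $f_t$ and $u_t$. Reveal the factors and compare with the model $b=\one$. This bounds the mutual information between $b$ and the sample by $n\|b-\one\|^2/2=p/128$. If $b$ were independent of the sample, the event $b\in\mathcal G(\hat\Sigma)$ would have probability at most $18e^{-p/8}$, by \eqref{small}. The data processing inequality applied to this event (Fano's inequality) gives
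\[
\mathbb P\big(b\in\mathcal G(\hat\Sigma)\big)\le\frac{p/128+\log2}{p/8-\log18}\le\frac14\qquad(p\ge64).
\]
The same bound then holds conditionally on some value of $b$.
\end{proof}

\end{document}
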